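\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A chord proof of RDP for truncated Gaussian and Laplace mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian and Laplace mechanisms can be confined to an interval $[a,b]$ by redrawing the noise until the answer lands there. Fu, Sun, Liu and Chen showed that this preserves the R\'enyi differential privacy (RDP) guarantee, on every interval for Gaussian noise and on three families of intervals for Laplace noise. We prove both theorems by one short argument. We translate a pair of untruncated densities until its likelihood ratio agrees with that of the truncated pair, and subtract a chord from the convex function $y^\alpha$. The two integrands can then be compared point by point. Nothing is differentiated, and no truncated divergence is evaluated. The argument also extends the Laplace theorem to every interval whose length is at most the sensitivity.
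\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} protects the individuals in a dataset by randomizing the statistics computed from it, most often with Laplace or Gaussian noise. R\'enyi differential privacy (RDP), due to Mironov~\cite{Mir}, measures this protection by the R\'enyi divergence between the outputs on neighboring datasets.

Additive noise can push an answer out of its meaningful range $[a,b]$. One remedy is to discard such answers and try again. This divides the output density by the probability $Z(\theta)$ of landing in $[a,b]$, which depends on the private value $\theta$, so privacy has to be proved afresh. For pure differential privacy and Laplace noise, Holohan et al.~\cite{Hol} showed that the original guarantee is typically lost. Fu, Sun, Liu and Chen~\cite[Theorems 3.1 and 4.1]{Fu} showed that the RDP guarantee always survives for Gaussian noise, and survives on certain intervals for Laplace noise.

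We know of two earlier routes to the Gaussian theorem. Fu et al., and later Hu et al.~\cite[Theorem 4.9]{Hu}, express the truncated divergence through three values of $Z$, establish that $\ln Z$ is concave, and apply Jensen's inequality. The concavity is equivalent to the desired comparison for all centers and orders, so it carries the whole difficulty. It can be proved by differentiation, which is combined with Acz\'el's inequality in~\cite{Fu}, or imported from Pr\'ekopa's theorem~\cite{Pre}. The second route is to specialize a more general theorem of Gopi, Lee and Liu~\cite[Theorem 4.1 and Corollary 4.3]{GLL}, which rests on the isoperimetric inequality for strongly log-concave measures. For Laplace noise, Fu et al.\ use a separate argument, consisting of closed forms for the two extreme query values and three auxiliary inequalities.

Our proof needs neither the concavity of $\ln Z$ nor isoperimetry. The normalizing constants multiply the likelihood ratio by a constant, and multiplying an exponential function by a positive constant merely translates it. We therefore compare the truncated pair with a \emph{translated} untruncated pair. What remains is a classical device, the subtraction of a chord, which underlies the cut criterion of Karlin and Novikoff~\cite{KN}; see also Whitt~\cite{Whi}. We prove the two-line form of it that we use. The comparison of truncated and untruncated normal observations also has a history in statistics~\cite{BD}, whose arguments we have not been able to compare with ours. No novelty is claimed for the Gaussian statement or for the chord device. This paper contributes the following.
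\begin{itemize}
\item We prove the Gaussian theorem, for all intervals and orders, from two facts: a ratio of Gaussian densities of equal variance is an exponential, and $y^\alpha$ is convex.
\item We prove the Laplace theorem by the same argument, for all pairs of clipped query values and for a larger family of intervals.
\item As a by-product, we show that the truncated Laplace mechanism keeps its RDP guarantee at all orders exactly when it keeps its pure privacy guarantee.
\end{itemize}

\section{Preliminary Knowledge}

\subsection{Differential Privacy}

Two datasets are \emph{neighboring} if they differ in one entry.

\begin{definition}[Differential privacy~\cite{DR}]
A mechanism $A$ is $(\epsilon,\delta)$-DP if
\[
\Pr(A(D)\in S)\le e^{\epsilon}\Pr(A(D')\in S)+\delta
\]
for all neighboring $D,D'$ and all measurable $S$. When $\delta=0$ it is called $\epsilon$-DP.
\end{definition}

\subsection{R\'enyi Differential Privacy}

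A \emph{pair} $(p,q)$ consists of two probability densities on $\mathbb R$ that are positive on the same set. An expression $qF(p/q)$ is read as $0$ off that set. Throughout, $\alpha>1$.

\begin{definition}[R\'enyi divergence~\cite{vEH} and RDP~\cite{Mir}]
The R\'enyi divergence of a pair is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int q\,(p/q)^\alpha\,dx .
\]
A mechanism is $(\alpha,R)$-RDP if $D_\alpha(p\|q)\le R$ whenever $p,q$ are its output densities on neighboring datasets.
\end{definition}

The divergence is nonnegative, and is unchanged when both distributions are translated, reflected or rescaled together. The only formulas we quote are those for the untruncated mechanisms, which are the bounds to be matched.

\begin{lemma}[Untruncated mechanisms~{\cite[Propositions 6 and 7]{Mir}}]\label{lem:plain}
If $P,Q$ are Gaussian densities of variance $\tau^2$ with means at distance $d$, then $D_\alpha(P\|Q)=\alpha d^2/(2\tau^2)$. If $P,Q$ are Laplace densities of scale $\lambda$ with means at distance $\epsilon\lambda$, then
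\[
D_\alpha(P\|Q)=R_\alpha(\epsilon):=\frac1{\alpha-1}\ln\left(\frac{\alpha}{2\alpha-1}e^{(\alpha-1)\epsilon}+\frac{\alpha-1}{2\alpha-1}e^{-\alpha\epsilon}\right).
\]
\end{lemma}

\section{Truncated Gaussian Mechanism}

This section recalls the Gaussian mechanism of~\cite{Fu} and proves its RDP guarantee.

\subsection{Algorithm Description}

\begin{algorithm}[H]
\caption{Truncated Gaussian mechanism~\cite{Fu}}\label{alg:G}
\KwIn{query $f$, dataset $D$, parameters $\mu,\sigma>0$, endpoints $a<b$}
$\theta\gets\min(\max(f(D),0),\mu)$\;
\Repeat{$a\le X\le b$}{draw a fresh $X\sim N(\theta,\mu^2\sigma^2)$\;}
\Return $X$
\end{algorithm}

\medskip
The \emph{truncation} of a density $g$ is the density equal to $g/\int_a^b g$ on $[a,b]$ and to $0$ elsewhere. Put $\tau=\mu\sigma$, and let $g_\theta$ be the density of $N(\theta,\tau^2)$. The output density of Algorithm~\ref{alg:G} is the truncation of $g_\theta$, where $\theta\in[0,\mu]$. We take $a,b$ finite; Remark~\ref{rem:ext} covers infinite endpoints.

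\subsection{Main Result}

\begin{theorem}[{\cite[Theorem 3.1]{Fu}}]\label{thm:G}
For every interval $[a,b]$ and every $\alpha>1$, Algorithm~\ref{alg:G} is $(\alpha,\alpha/(2\sigma^2))$-RDP.
\end{theorem}

\begin{proof}
Let $p,q$ be the truncations of $g_u,g_v$, where $u,v\in[0,\mu]$. We may assume $u\ne v$. For any means $s,t$,
\begin{equation}\label{eq:ratio}
\frac{g_s(x)}{g_t(x)}=\exp\left(\frac{s-t}{\tau^2}\Bigl(x-\frac{s+t}{2}\Bigr)\right).
\end{equation}
Hence $p/q=e^{(u-v)(x-c)/\tau^2}$ on $[a,b]$, for a number $c$ that absorbs the normalizing constants. Take the untruncated pair
\[
P=g_{c+(u-v)/2},\qquad Q=g_{c-(u-v)/2}.
\]
By~\eqref{eq:ratio}, its ratio $L=P/Q$ is strictly monotone on $\mathbb R$ and equals $p/q$ on $[a,b]$.

Again by~\eqref{eq:ratio}, $q/Q$ is continuous and monotone on $[a,b]$, and it vanishes elsewhere. So $J=\{x:q(x)\ge Q(x)\}$ is a closed subinterval of $[a,b]$. It has positive length because $\int_a^b q=1>\int_a^b Q$.

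Let $F$ be $y^\alpha$ minus its chord over the interval $L(J)$. On $J$ we have $q\ge Q$ and $F(L)\le0$. Off $J$ we have $q<Q$ and $F(L)\ge0$. In both cases
\[
qF(p/q)=qF(L)\le QF(L)=QF(P/Q).
\]
When we integrate, the chord contributes equally to the two sides (Theorem~\ref{thm:chord} below). With Lemma~\ref{lem:plain}, this gives
\[
D_\alpha(p\|q)\le D_\alpha(P\|Q)=\frac{\alpha(u-v)^2}{2\mu^2\sigma^2}\le\frac{\alpha}{2\sigma^2}.\qedhere
\]
\end{proof}

We record the chord step separately, since Section~\ref{sec:L} uses it too.

\begin{theorem}[Subtracting a chord, cf.~\cite{KN}]\label{thm:chord}
Let $0<y_1<y_2$ and $F(y)=y^\alpha-(ky+m)$, where $k,m$ are chosen so that $F(y_1)=F(y_2)=0$. Then $F\le0$ on $[y_1,y_2]$ and $F\ge0$ on the rest of $(0,\infty)$. If two pairs satisfy $qF(p/q)\le QF(P/Q)$ on $\mathbb R$, then $D_\alpha(p\|q)\le D_\alpha(P\|Q)$.
\end{theorem}

\begin{proof}
The signs follow from the convexity of $F$. Since $\int p=\int q=1$, we have
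$\int qF(p/q)=\int q\,(p/q)^\alpha-k-m$, and the same identity holds for $(P,Q)$.
\end{proof}

This completes the proof of the Gaussian theorem.

\begin{remark}\label{rem:ext}
For an unbounded interval, apply Theorem~\ref{thm:G} to its intersection with $[-n,n]$. The densities converge pointwise as $n\to\infty$, so Fatou's lemma gives the same bound. Also, the chord step applies to any convex function in place of $y^\alpha$. The choice $y\ln y$ gives the order $\alpha=1$. The choice $\max(y-e^\epsilon,0)$ shows that every $(\epsilon,\delta)$-DP guarantee of the Gaussian mechanism survives truncation, as also follows from~\cite{GLL}.
\end{remark}

\section{Truncated Laplace Mechanism}\label{sec:L}

We now apply the same translation and the same chord step to Laplace noise.

\subsection{Algorithm Description}

\begin{algorithm}[H]
\caption{Truncated Laplace mechanism~\cite{Fu}}\label{alg:L}
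\KwIn{query $f$, dataset $D$, parameters $\mu,\lambda>0$, endpoints $a<b$}
$\theta\gets\min(\max(f(D),0),\mu)$\;
\Repeat{$a\le X\le b$}{draw a fresh $X\sim \mathrm{Lap}(\theta,\lambda)$\;}
\Return $X$
\end{algorithm}

\medskip
In the proofs we measure all lengths in units of $\lambda$, so that $\lambda=1$. The output density is then the truncation of $\Lambda_\theta(x)=\frac12e^{-|x-\theta|}$, where $\theta\in[0,\mu]$.

\subsection{Main Result}

Theorem 4.1 of~\cite{Fu} concerns the cases $a<b<0$, $\mu<a<b$ and $0<a<b<\mu$. The following statement contains all three.

\begin{theorem}\label{thm:L}
If $b\le0$, or $a\ge\mu$, or $b-a\le\mu$, then Algorithm~\ref{alg:L} is $(\alpha,R_\alpha(\mu/\lambda))$-RDP for every $\alpha>1$.
\end{theorem}

\begin{proof}
Let $p,q$ be the truncations of $\Lambda_u,\Lambda_v$, where $u,v\in[0,\mu]$.

\smallskip
\textbf{I. $b\le0$ or $a\ge\mu$.} On $[a,b]$, both densities are proportional to $e^{x}$, or both to $e^{-x}$. So $p=q$ and the divergence is $0$.

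\smallskip
\textbf{II. $h:=b-a\le\mu$.} The ratio $p/q$ is proportional to $e^{|x-v|-|x-u|}$, which is monotone. It is therefore largest at an endpoint $z\in\{a,b\}$. For $x\in[a,b]$, the triangle inequality gives $p(x)\ge p(z)e^{-|x-z|}$ and $q(x)\le q(z)e^{|x-z|}$. Integrating, we get
\[
p(z)(1-e^{-h})\le1\le q(z)(e^h-1).
\]
Thus $p/q\le e^h\le e^\mu$ on $[a,b]$, and likewise $q/p\le e^\mu$. Theorem~\ref{thm:pure} below, with $\epsilon=\mu$, finishes the proof.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $p,q$ be the truncations of $\Lambda_u,\Lambda_v$ to any interval $[a,b]$. If $|\ln(p/q)|\le\epsilon$ on $[a,b]$, then $D_\alpha(p\|q)\le R_\alpha(\epsilon)$.
\end{theorem}

\begin{proof}
Moving a center to the nearest point of $[a,b]$ does not change the truncated density. If the centers then coincide, the divergence is $0$. Otherwise, after a reflection if necessary, $a\le u<v\le b$.

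The ratio $p/q$ is constant on $[a,u]$ and on $[v,b]$, and equals $e^{2(c-x)}$ on $[u,v]$ for some $c$. The hypothesis at $x=u$ and $x=v$ gives
\[
c-\epsilon/2\le u<v\le c+\epsilon/2 .
\]
Take the untruncated pair $P=\Lambda_{c-\epsilon/2}$, $Q=\Lambda_{c+\epsilon/2}$. Its ratio $L=P/Q$ is nonincreasing on $\mathbb R$, and on $[u,v]$ we have
\[
L=e^{2(c-x)}=p/q,\qquad Q\le\Lambda_v\le q .
\]
Let $F$ be $y^\alpha$ minus its chord over $[L(v),L(u)]$. On $[u,v]$ we have $F(L)\le0$, so $qF(p/q)\le QF(L)$. Off $[u,v]$, either $q=0$ or $p/q\in\{L(u),L(v)\}$, so $qF(p/q)=0\le QF(L)$. Theorem~\ref{thm:chord} and Lemma~\ref{lem:plain} now give $D_\alpha(p\|q)\le D_\alpha(P\|Q)=R_\alpha(\epsilon)$.
\end{proof}

Theorem~\ref{thm:pure} also explains the restriction on the interval.

\begin{corollary}\label{cor:iff}
For any interval $[a,b]$ and any $\epsilon>0$, Algorithm~\ref{alg:L} is $(\alpha,R_\alpha(\epsilon))$-RDP for all $\alpha>1$ if and only if it is $\epsilon$-DP.
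\end{corollary}

\begin{proof}
The output densities are continuous and positive on $[a,b]$. So $\epsilon$-DP means that $|\ln(p/q)|\le\epsilon$ there for all neighboring datasets, and Theorem~\ref{thm:pure} gives one direction. For the other, let $\alpha\to\infty$. Then $D_\alpha(p\|q)\to\max_{[a,b]}\ln(p/q)$ and $R_\alpha(\epsilon)\to\epsilon$, and the same holds with $p,q$ exchanged.
\end{proof}

For example, take $\lambda=1$, $a=u=0$ and $v=\mu$. Then $p(0)/q(0)\to2e^\mu-1>e^\mu$ as $b\to\infty$, in line with~\cite{Hol}. Hence Theorem~\ref{thm:L} cannot hold for all intervals.

\section{Conclusion}

Both theorems of Fu, Sun, Liu and Chen follow from one pointwise comparison: translate an untruncated pair so that the likelihood ratios agree, then subtract a chord. For Gaussian noise, a pair with the original separation can be aligned in this way on every interval. For Laplace noise, a pair with separation $\mu$ can be aligned whenever the truncated mechanism is still $(\mu/\lambda)$-DP, and this condition is also necessary for the RDP bound to hold at all orders.

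\end{document}
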